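\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}

\title{Minimax Regret for Learning a Multiobjective Program Online:\\ The Number of Objectives Decides the Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
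We study how to learn a program with $p$ objectives from a stream of noisy decisions, when a hypothesis is charged the squared distance from each decision to its efficient set. Dong, Wang and Zeng proved a dimension-free $\mathcal O(\sqrt T)$ regret bound under either of two convexity conditions. Under the first, that the efficient set has a convex graph in the parameter, we show that the dimension-free minimax regret is of order $\log T$, $T^{1/5}$, $T^{1/3}$ and $T^{3/7}$ for $p=2,3,4,5$, and of order $\sqrt T$ for $p\ge6$. Upper and lower bounds match up to constants. The four faster rates are attained by a deterministic algorithm, and they require neither strong convexity of the objectives nor Lipschitz dependence on the parameter. A variant whose updates are convex programs of polynomial size loses one logarithmic factor. Under the second condition, we show that $\sqrt T$ cannot be improved for any $p\geq 2$.
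\end{abstract}

\section{Introduction}
This paper determines how quickly one can learn to predict the efficient solutions of a multiobjective optimization problem
\begin{equation}\label{dmp}\tag{DMP}
\begin{array}{ll}
\min\limits_{x\in\R^n} & \{f_1(x,\theta),\ldots,f_p(x,\theta)\}\\
\;\text{s.t.} & x\in X(\theta),
\end{array}
\end{equation}
whose parameter $\theta\in\Theta\subseteq\R^{n_\theta}$ is unknown. Noisy decisions $y_1,\ldots,y_T$ arrive one at a time, and the trade-off among the objectives that produced each of them is hidden. Before every arrival the learner commits to a parameter. This is the online inverse multiobjective optimization problem (IMOP) of \citet{dwz}, who bounded the regret by $\mathcal O(\sqrt T)$.

Their bound involves neither $n$ nor $n_\theta$. This matters because a decision model may have thousands of variables and parameters. The number of objectives, on the other hand, is usually very small, and their analysis takes no advantage of it. We show that this number determines the best dimension-free rate.

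\subsection{Related work}
The closest work is \citet{dwz}, whose model, loss and regret we keep. It builds on the batch formulation of \citet{dz} and on the single objective online methods of \citet{bps} and \citet{dcz}. We know of no later improvement of its dimension-free bound and of no lower bound for it. Online inverse \emph{linear} optimization has advanced considerably \citep{stbo,cai,sakaue}, but those results concern the utility gap of one linear objective. General online learning results apply to IMOP at a price in $n_\theta$. A convex graph makes the loss exp-concave, so that \citet{hak} give regret $\mathcal O(n_\theta\log T)$. Without convexity, \citet{sn} give $\mathrm{poly}(n_\theta)\sqrt T$.

Our upper bound uses chaining for online regression, due to \citet{rs} and, in algorithmic form, to \citet{gg}. From the latter we take the decomposition into a coarse approximation, which is learned at a fast rate, and small increments, which are learned from linearized losses. They also localize their construction to make it efficient for H\"older classes. Their forecaster sees a covariate first and may predict outside the class. Ours must output a member of $\Theta$ in advance, and must simultaneously learn a coupled component of unbounded dimension. We also use the quadratic surrogate loss of \citet{vek}, and locally active experts in the manner of \citet{fssw}.

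The geometric input comes from the approximation of convex bodies. Their metric entropy was found by \citet{bron}. Our exponents correspond to the rates of \citet{gkm} and \citet{gunt} for estimating a convex body of dimension $p-1$ from noisy values of its support function, and perturbing disjoint caps is the standard lower bound technique for that problem. The additional task here is to realize such bodies as efficient sets of well-conditioned objectives. Our polynomial-size construction adapts the hierarchies of Macbeath ellipsoids of \citet{afm} and \citet{am}.

\subsection{Our contributions}
We show that efficient sets with a convex graph lie in parallel affine subspaces of dimension $p-1$. We give an algorithm that exploits this, and we prove matching lower bounds that hold even for i.i.d.\ decisions. The resulting orders of regret, in the worst case over $n$ and $n_\theta$, are as follows.
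\begin{center}
\begin{tabular}{lccccc}
\toprule
Number of objectives & $2$ & $3$ & $4$ & $5$ & $\ge 6$\\
\midrule
Upper bound of \citet{dwz} & $\sqrt T$ & $\sqrt T$ & $\sqrt T$ & $\sqrt T$ & $\sqrt T$\\
Minimax regret (this paper) & $\log T$ & $T^{1/5}$ & $T^{1/3}$ & $T^{3/7}$ & $\sqrt T$\\
\bottomrule
\end{tabular}
\end{center}
For $p\le5$ our upper bound also drops the diameter, Lipschitz and strong convexity constants of the earlier theorem, and it covers unknown constraints. That theorem admits an alternative to the convex graph condition. We prove that the alternative allows no rate faster than $\sqrt T$.

\section{Problem setting}
\subsection{Decision making problem with multiple objectives}
Let $p\ge2$. Norms are Euclidean unless indicated. The letter $c$ denotes positive constants that depend only on $p$ and may change between occurrences.

\begin{definition}[Efficiency]
A point of $X(\theta)$ \emph{dominates} another if it is no worse in every objective and better in at least one. The \emph{efficient set} $X_E(\theta)$ consists of the undominated points of $X(\theta)$.
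\end{definition}

\begin{assumption}\label{as:basic}
The set $\Theta$ is nonempty and convex. For each $\theta\in\Theta$, the set $X(\theta)$ is nonempty, compact and convex, and $\norm x\le B$ on it. The functions $f_i(\cdot,\theta):\R^n\to\R$ are convex, and their sum is strictly convex. Decisions belong to a set $\cY$ on which $\norm y\le R$.
\end{assumption}

\begin{assumption}[Convex graph]\label{as:graph}
If $x_1\in X_E(\theta_1)$, $x_2\in X_E(\theta_2)$ and $\alpha,\beta\ge0$ with $\alpha+\beta=1$, then $\alpha x_1+\beta x_2\in X_E(\alpha\theta_1+\beta\theta_2)$.
\end{assumption}

Assumption \ref{as:basic} is weaker than Assumptions 2.1 and 3.1 of \citet{dwz}, and Assumption \ref{as:graph} is their Assumption 3.3(a). Our algorithm needs nothing else. Appendix \ref{app:examples} contains examples.

\subsection{Inverse multiobjective optimization}
The learner knows the family \eqref{dmp}, the bounds $B,R$ and the horizon $T$. In round $t$ it outputs $\theta_t\in\Theta$ and then sees $y_t\in\cY$. The loss and the regret are
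\[
l(y,\theta)=\inf_{x\in X_E(\theta)}\norm{y-x}^2,\qquad
R_T=\sum_{t=1}^T l(y_t,\theta_t)-\inf_{\theta\in\Theta}\sum_{t=1}^T l(y_t,\theta).
\]
The earlier bound uses further regularity, which all of our hard instances will have.

\begin{assumption}\label{as:reg}
The set $\Theta$ is compact and $\norm\theta\le D$ on it. The feasible region is a fixed set $X\subseteq\R^n_+$. Each $f_i(\cdot,\theta)$ is differentiable and $\lambda$-strongly convex on $\R^n$. Each difference $f_i(\cdot,\theta_1)-f_i(\cdot,\theta_2)$ is $\kappa\norm{\theta_1-\theta_2}$-Lipschitz on $X\cup\cY$.
\end{assumption}

Write $\Gamma=D\kappa/\lambda$. Under Assumptions \ref{as:basic}--\ref{as:reg}, the main theorem of \citet{dwz} gives a learner with
\begin{equation}\label{eq:old}
R_T\le4\sqrt2\,(B+R)\,\Gamma\sqrt T .
\end{equation}
They do not state that the feasible region is fixed, but \eqref{eq:old} can fail otherwise (Appendix \ref{app:examples}). Their Assumption 3.3(b) offers a substitute for the convex graph: for $y\in\cY$, the nearest efficient point $x(\theta)$ satisfies
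\begin{equation}\label{eq:alt}
\norm{\alpha x(\theta_1)+\beta x(\theta_2)-x(\alpha\theta_1+\beta\theta_2)}\le\alpha\beta\norm{x(\theta_1)-x(\theta_2)}/(2(B+R)).
\end{equation}

\section{Online learning for IMOP}
Our starting point is that a convex graph leaves the efficient sets very little freedom. All proofs are in Appendix \ref{app:proofs}.

\begin{lemma}\label{lem:structure}
Under Assumptions \ref{as:basic}--\ref{as:graph}, there are a subspace $V\subseteq\R^n$ with $\dim V\le p-1$ and an affine map $z:\Theta\to V^\perp$ such that every $X_E(\theta)$ is a nonempty convex subset of $z(\theta)+V$.
\end{lemma}

We may take $\dim V=p-1$, by enlarging $V$ and, if $n<p-1$, appending zero coordinates. In the algorithm and its analysis we rescale the decisions so that $B+R=1$. Let $\mathbb S$ be the unit sphere of $V$, let $y^\perp$ be the projection of $y$ on $V^\perp$, and put $h_\theta(u)=\sup_{x\in X_E(\theta)}\ip ux$ for $u\in V$. This is the support function of a compact convex subset of the unit ball of $V$. It is concave in $\theta$ by Assumption \ref{as:graph}. The dual formula for the distance to a convex set gives
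\begin{equation}\label{eq:split}
l(y,\theta)=\norm{y^\perp-z(\theta)}^2+d(y,\theta)^2,\qquad
d(y,\theta)=\Big[\max_{u\in\mathbb S}\big(\ip uy-h_\theta(u)\big)\Big]_+ .
\end{equation}
The first term is high-dimensional but strongly convex in $z$. The second involves only a convex set of dimension $p-1$. They cannot be learned separately, because a single $\theta$ must produce both.

\subsection{Online multiscale updates}
Let $q=(p-2)/2$. We use scales $\eps_j=2^{-j}\eps_0$ for $0\le j\le J$, and write $\tau=\eps_J$. If $p=2$, take $\eps_0=1/T$ and $J=0$. If $p\ge3$, take $\eps_0=T^{-1/(2+q)}$ and the least $J\ge0$ with $\eps_J\le T^{-1/q}$, so that $\tau\ge T^{-1/q}/2$. Fix a $\tau$-net $U\subseteq\mathbb S$ of $\mathbb S$ with $|U|\le(3/\tau)^{p-1}$.

\begin{definition}[Dictionary]\label{def:dict}
An \emph{atom} $a$ is a real function $\phi_a$ on a nonempty domain $Q_a\subseteq U$. A \emph{dictionary} consists of finite sets of atoms $A_0,\ldots,A_J$, treated as disjoint, and integers $k_0,\ldots,k_J\ge1$ with the following properties.
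\begin{description}
\item[(a)] $|\phi_a|\le1$ for $a\in A_0$, and $|\phi_a|\le3\eps_j$ for $a\in A_j$ with $j\ge1$.
\item[(b)] Let $C$ be any nonempty compact convex subset of the unit ball of $V$, with support function $h_C$. From each $A_j$ one can select at most $k_j$ atoms whose domains partition $U$, so that at every $u\in U$ the $J+1$ selected atoms defined at $u$ sum to within $\tau$ of $h_C(u)$.
\end{description}
The \emph{complexity} of level $j$ is $H_j=k_j\log(2|A_j|)$.
\end{definition}

The learner keeps a fractional selection of atoms. With $A_j(u)=\{a\in A_j:u\in Q_a\}$, let $P$ be the polytope of nonnegative weights $\mu=(\mu_a)$ such that
\[
\sum_{a\in A_j}\mu_a\le k_j,\qquad \sum_{a\in A_j(u)}\mu_a=1\qquad(0\le j\le J,\ u\in U).
\]
Put $\hat h_j(\mu,u)=\sum_{a\in A_j(u)}\mu_a\phi_a(u)$ and $\hat h=\sum_j\hat h_j$. The function $\hat h(\mu,\cdot)$ need not be a support function. We only ask that some efficient set be at least as large as it promises:
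\[
\cK=\mathrm{closure}\,\big\{(z(\theta),\mu):\ \theta\in\Theta,\ \mu\in P,\ \hat h(\mu,u)\le h_\theta(u)+\tau\ \ \forall u\in U\big\}.
\]
This set is nonempty and compact. It is convex because $z$ is affine and $h_\theta$ is concave in $\theta$. The update follows the regularized leader on $\cK$:
\begin{equation}\label{eq:update}
(z_t,\mu_t)\in\arg\min_{\cK}\Phi_t,\qquad
\Phi_t(z,\mu)=\sum_{j=0}^J\frac1{\eta_j}\sum_{a\in A_j}\mu_a\log\mu_a+\sum_{s<t}\big(\norm{y_s^\perp-z}^2+\ip{g_s}{\mu}\big).
\end{equation}
Here $0\log0=0$. Algorithm \ref{alg} specifies the learning rates $\eta_j$ and the costs $g_s$.

\begin{algorithm}[ht]
\caption{Multiscale Online Learning for IMOP}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} a dictionary; $\eta_0=1/64$ and $\eta_j=\eps_j^{-1}\sqrt{H_j/(18T)}$ for $j\ge1$
\FOR{$t=1$ to $T$}
\STATE compute $(z_t,\mu_t)$ from \eqref{eq:update}
\STATE output $\theta_t\in\Theta$ with $\norm{z(\theta_t)-z_t}\le\tau$ and $\hat h(\mu_t,\cdot)\le h_{\theta_t}+2\tau$ on $U$
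\STATE receive $y_t$ and choose $u_t\in\arg\max_{u\in U}\{\ip u{y_t}-\hat h(\mu_t,u)\}$
\STATE let $r_t$ be this maximum value, clipped to $[0,1]$
\STATE for each $j$ and $a\in A_j(u_t)$, set $\xi_{t,a}=2r_t\big(\hat h_j(\mu_t,u_t)-\phi_a(u_t)\big)$
\STATE set $g_{t,a}=\xi_{t,a}+\eta_0\xi_{t,a}^2$ on $A_0(u_t)$, $\;g_{t,a}=\xi_{t,a}$ on $A_j(u_t)$ for $j\ge1$, and $g_{t,a}=0$ elsewhere
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
The parameter in line 4 exists by the definition of $\cK$. When the graph of $X_E$ is compact, lines 3 and 4 together form one convex program, displayed in Appendix \ref{app:reform}.
\end{remark}

\subsection{Analysis of convergence}
We first bound the regret for an arbitrary dictionary. The component in $V^\perp$ costs only a logarithm, however it is coupled to the rest.

\begin{lemma}\label{lem:regret}
Under Assumptions \ref{as:basic}--\ref{as:graph} with $B+R=1$, Algorithm \ref{alg} satisfies, for every sequence in $\cY$,
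\[
R_T\le\log(eT)+64H_0+5T\eps_0^2+10T\tau+9\sum_{j=1}^J\eps_j\sqrt{TH_j}.
\]
\end{lemma}

\begin{lemma}\label{lem:dict}
The following dictionaries exist.
\begin{description}
\item[(a)] For $p=2$, one with $k_0=2$ and $|A_0|=4T+2$.
\item[(b)] For $p\ge3$, one with $H_j\le c\,\eps_j^{-q}$ for all $j$.
\item[(c)] For $p\ge3$, one with $k_j\le c\,\eps_j^{-q}$ and $|A_j|\le(2T)^c$ for all $j$.
\end{description}
\end{lemma}

Dictionary (b) lists whole convex bodies and is exponentially large. Dictionary (c) lists linear functions on small regions of the sphere. Define
\[
\rho_p(T)=\begin{cases}\log(eT),&p=2,\\ T^{(p-2)/(p+2)},&3\le p\le6,\\ T^{(p-4)/(p-2)},&p\ge7.\end{cases}
\]

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:basic}--\ref{as:graph} hold. With dictionary (a) or (b), Algorithm \ref{alg} satisfies, for every sequence in $\cY$,
\[
R_T\le c\,(B+R)^2\rho_p(T)\quad\text{if }p\ne6,\qquad
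R_T\le c\,(B+R)^2\sqrt T\log(eT)\quad\text{if }p=6 .
\]
With the polynomial-size dictionary (c), these bounds hold with one more factor $\log(eT)$.
\end{theorem}

The bounds do not involve $n$, $n_\theta$, $D$, $\kappa$ or $\lambda$. For $p\le5$ they improve \eqref{eq:old} by a power of $T$.

\subsection{Optimality of the rates}
\begin{theorem}\label{thm:lower}
Let $p\ge2$, $T\ge1$ and $B,R,D,\kappa,\lambda>0$, and put $b=\min\{B,R\}$. There is an instance satisfying Assumptions \ref{as:basic}--\ref{as:reg} on which every learner, randomized or not, has
\[
\E R_T\ge\begin{cases}c^{-1}\min\{b,\Gamma\}^2\log(eT),&p=2,\\ c^{-1}\min\{b^2\rho_p(T),\ b\,\Gamma\sqrt T\},&p\ge3,\end{cases}
\]
for i.i.d.\ decisions from some distribution on $\cY$.
\end{theorem}

Let $R_T^*$ be the supremum, over instances of all dimensions that satisfy Assumptions \ref{as:basic}--\ref{as:reg}, of the least worst-case expected regret of a learner. Theorems \ref{thm:upper} and \ref{thm:lower}, together with \eqref{eq:old}, determine its order.

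\begin{corollary}\label{cor}
For fixed $p,B,R,D,\kappa,\lambda$, as $T\to\infty$,
\[
R_T^*\asymp\log T\quad(p=2),\qquad R_T^*\asymp T^{\frac{p-2}{p+2}}\quad(p=3,4,5),\qquad R_T^*\asymp\sqrt T\quad(p\ge6).
\]
If $B=R$ and $p\notin\{2,6\}$, then $R_T^*\asymp\min\{B^2\rho_p(T),B\Gamma\sqrt T\}$ for all $T$, with constants depending only on $p$.
\end{corollary}

Finally, the faster rates do not extend to the alternative condition \eqref{eq:alt}.

\begin{theorem}\label{thm:alt}
In the setting of Theorem \ref{thm:lower}, there is an instance satisfying Assumptions \ref{as:basic} and \ref{as:reg} on which the left side of \eqref{eq:alt} is always zero, and on which every learner has $\E R_T\ge c^{-1}\min\{b,\Gamma\}^2\sqrt T$ for suitable i.i.d.\ decisions.
\end{theorem}

\section{Conclusion and future work}
When the efficient set has a convex graph, the dimension-free regret of online IMOP can be made smaller in order than $\sqrt T$ exactly when there are at most five objectives, and we have identified the optimal rate for every $p$. Two logarithmic questions remain. For $p=6$ without Assumption \ref{as:reg}, our bounds differ by a factor $\log T$. For $p\ge3$, we do not know whether updates of polynomial size can avoid the extra logarithm. The degree of our polynomial is large, so a practical method for three to five objectives would also be of interest.

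\appendix
\section{Appendix}
\subsection{Omitted mathematical reformulations}\label{app:reform}
If the convex set $\mathcal E=\{(\theta,x):\theta\in\Theta,\ x\in X_E(\theta)\}$ is compact, the closure in the definition of $\cK$ is unnecessary. Lines 3 and 4 of Algorithm \ref{alg} are then carried out by solving
\[
\begin{array}{lll}
\min\limits_{\theta,\ \mu\in P,\ (x_u)} & \Phi_t(z(\theta),\mu)\\
\quad\text{s.t.} & (\theta,x_u)\in\mathcal E,\quad \hat h(\mu,u)\le\ip u{x_u}+\tau, & \forall u\in U.
\end{array}
\]
This program is convex. With dictionary (a) or (c), it has at most $(2T)^c$ weights, linear constraints and copies of the constraint $\mathcal E$. The cost of handling $\mathcal E$ depends on how the family \eqref{dmp} is described.

\subsection{Omitted proofs}\label{app:proofs}
\subsubsection{Proof of Lemma \ref{lem:structure}}
\begin{proof}
The minimizer of $\sum_if_i(\cdot,\theta)$ on $X(\theta)$ is efficient, so $X_E(\theta)\neq\emptyset$. Assumption \ref{as:graph} with $\theta_1=\theta_2$ shows that $X_E(\theta)$ is convex.

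The continuous map $x\mapsto(f_i(x,\theta)-f_p(x,\theta))_{i<p}\in\R^{p-1}$ is injective on $X_E(\theta)$. Indeed, if two efficient points have the same image, their objective vectors differ by a multiple of $(1,\ldots,1)$. Neither dominates the other, so the multiple is zero. If the points were distinct, their midpoint would be no worse in each objective and strictly better in the sum, and would dominate them. By invariance of domain, no nonempty open subset of $\R^k$ with $k>p-1$ injects continuously into $\R^{p-1}$. Applying this to the relative interior gives $\dim X_E(\theta)\le p-1$.

Let $V_\theta$ be the subspace parallel to the affine hull of $X_E(\theta)$, and let $V=V_{\theta_0}$ have the largest dimension. For any $\theta$, the set $X_E((\theta+\theta_0)/2)$ contains $\frac12X_E(\theta)+\frac12X_E(\theta_0)$, whose affine hull is parallel to $V_\theta+V$. Maximality forces $V_\theta\subseteq V$. Hence $X_E(\theta)$ projects to a single point $z(\theta)$ of $V^\perp$. Projecting the inclusion in Assumption \ref{as:graph} on $V^\perp$ shows that $z$ is affine.
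\end{proof}

\subsubsection{Proof of Lemma \ref{lem:regret}}
\begin{proof}
Fix $\theta^*\in\Theta$ and put $z^*=z(\theta^*)$. Let $\mu^*\in P$ be the indicator vector of the atoms selected for $h_{\theta^*}$ in Definition \ref{def:dict}(b). Then $|\hat h(\mu^*,\cdot)-h_{\theta^*}|\le\tau$ on $U$, and $(z^*,\mu^*)\in\cK$. Since $B+R=1$, we have $d(y_t,\theta)\le1$ on $\Theta$ and $\norm{y_t^\perp-z}\le1$ on $\cK$.

\emph{Step 1: reduction to the costs $g_t$.} We show that
\begin{equation}\label{eq:step1}
l(y_t,\theta_t)-l(y_t,\theta^*)\le\norm{y_t^\perp-z_t}^2-\norm{y_t^\perp-z^*}^2-\ip{g_t}{\mu^*}+10\tau+5\eps_0^2 .
\end{equation}
Write $r=r_t$ and $d^*=d(y_t,\theta^*)$. The function $u\mapsto\ip u{y_t}-h_{\theta_t}(u)=\inf_{x\in X_E(\theta_t)}\ip u{y_t-x}$ is $1$-Lipschitz. As $U$ is a $\tau$-net, lines 4--6 give $d(y_t,\theta_t)\le r+3\tau$. Using line 4 once more and \eqref{eq:split},
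\begin{equation}\label{eq:own}
l(y_t,\theta_t)\le\norm{y_t^\perp-z_t}^2+2\tau+r^2+6\tau .
\end{equation}
Let $\Delta_j=\hat h_j(\mu_t,u_t)-\hat h_j(\mu^*,u_t)$ and $\Delta=\sum_j\Delta_j-\tau$. Definition \ref{def:dict}(a) gives $|\Delta_0|\le2$ and $|\Delta-\Delta_0|\le6(\eps_0-\tau)+\tau\le6\eps_0$. In particular $|\Delta|\le8$ and $\Delta^2\ge\Delta_0^2/2-36\eps_0^2$. If $r>0$, then
\[
d^*\ge\ip{u_t}{y_t}-h_{\theta^*}(u_t)\ge\ip{u_t}{y_t}-\hat h(\mu_t,u_t)+\Delta\ge r+\Delta .
\]
Thus $r(d^*-r)\ge r\Delta\ge-8$, and this also holds if $r=0$. The function $\psi(x)=2x+x^2/8$ increases on $[-8,\infty)$, so
\begin{align*}
(d^*)^2-r^2&=2r(d^*-r)+(d^*-r)^2\ge\psi\big(r(d^*-r)\big)\ge\psi(r\Delta)\\
&\ge2r\sum_j\Delta_j+\frac{r^2\Delta_0^2}{16}-2\tau-5\eps_0^2=\ip{g_t}{\mu^*}-2\tau-5\eps_0^2 .
\end{align*}
The last equality holds because $\mu^*$ selects exactly one atom $a\in A_j(u_t)$ at each level, and $\xi_{t,a}=2r\Delta_j$ for that atom. Together with \eqref{eq:own}, this proves \eqref{eq:step1}.

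\emph{Step 2: growth of the potential.} Let $m_t=\min_\cK\Phi_t$, and ignore the coordinates $\mu_a$ that vanish on all of $\cK$. Every other coordinate of $\mu_t$ is positive. Otherwise $\Phi_t$ would have directional derivative $-\infty$ toward a point of $\cK$ where that coordinate is positive. First-order optimality therefore gives, for $(z,\mu)\in\cK$,
\[
\Phi_t(z,\mu)\ge m_t+(t-1)\norm{z-z_t}^2+\sum_j\frac1{\eta_j}\sum_{a\in A_j}\Big(\mu_a\log\frac{\mu_a}{\mu_{t,a}}-\mu_a+\mu_{t,a}\Big).
\]
Each summand is nonnegative, so we may keep only $a\in A_j(u_t)$. On this set both $\mu$ and $\mu_t$ are probability vectors, and the inner sum is their relative entropy. Now add $\norm{y_t^\perp-z}^2+\ip{g_t}\mu$ to both sides, and minimize the right side separately over $z$ and over each probability vector. We have
\[
(t-1)\norm{z-z_t}^2+\norm{y_t^\perp-z}^2\ge(1-1/t)\norm{y_t^\perp-z_t}^2\ge\norm{y_t^\perp-z_t}^2-1/t .
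\]
With the Gibbs variational formula, we obtain
\[
m_{t+1}\ge m_t+\norm{y_t^\perp-z_t}^2-\frac1t-\sum_j\frac1{\eta_j}\log\sum_{a\in A_j(u_t)}\mu_{t,a}e^{-\eta_jg_{t,a}} .
\]
At each level, $\xi_{t,a}$ has mean zero under $\mu_t$. At level $0$ we have $|\eta_0\xi_{t,a}|\le1/16$. The inequality $e^{-x-x^2}\le1-x$ for $|x|\le1/2$ \citep{cms} shows that the logarithm is at most $0$. At level $j\ge1$ the values $\xi_{t,a}$ lie in an interval of length $12\eps_j$, and Hoeffding's lemma bounds the logarithm by $18\eta_j^2\eps_j^2$. Hence
\begin{equation}\label{eq:step2}
m_{t+1}-m_t\ge\norm{y_t^\perp-z_t}^2-\frac1t-18\sum_{j\ge1}\eta_j\eps_j^2 .
\end{equation}

\emph{Step 3: summation.} For $\mu\in P$ the mass $W=\sum_{a\in A_j}\mu_a$ lies in $[1,k_j]$. Jensen's inequality gives $\sum_{a\in A_j}\mu_a\log\mu_a\ge W\log(W/|A_j|)\ge-H_j$. Thus $m_1\ge-\sum_jH_j/\eta_j$. The regularizer vanishes at $\mu^*$, so $m_{T+1}\le\sum_t(\norm{y_t^\perp-z^*}^2+\ip{g_t}{\mu^*})$. Summing \eqref{eq:step1} and \eqref{eq:step2} over $t$ bounds the regret against $\theta^*$ by
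\[
\log(eT)+64H_0+\sum_{j\ge1}\Big(\frac{H_j}{\eta_j}+18T\eta_j\eps_j^2\Big)+10T\tau+5T\eps_0^2 .
\]
The $j$th summand equals $2\sqrt{18}\,\eps_j\sqrt{TH_j}\le9\eps_j\sqrt{TH_j}$.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:dict}}
\begin{proof}[Proof of (a) and (b)]
For $p=2$ the set $U$ has two points. Take all atoms with a one-point domain and a value in $T^{-1}\mathbb Z\cap[-1,1]$.

For $p\ge3$ we use the theorem of \citet{bron}: for $0<\eps\le1$, the nonempty compact convex subsets of the unit ball of $\R^{p-1}$ have an $\eps$-net of cardinality at most $\exp(c\eps^{-(p-2)/2})$ in the metric $\max_{\mathbb S}|h_C-h_{C'}|$. Let $\mathcal N_j$ be such a net for $\eps_j$. Take $k_j=1$ and atoms with domain $U$. Let $A_0$ consist of the $h_C$ with $C\in\mathcal N_0$. Let $A_j$ consist of those differences $h_C-h_{C'}$ with $C\in\mathcal N_j$ and $C'\in\mathcal N_{j-1}$ that are bounded by $3\eps_j$ in absolute value. Telescoping the successive approximations of a convex set verifies Definition \ref{def:dict}(b).
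\end{proof}

\begin{proof}[Proof of (c)]
Let $m=p-2$. We use two classical facts about convex bodies in $\R^m$ \citep{schn}. The Rogers--Shephard inequality gives $\vol(Z-Z)\le4^m\vol Z$. John's theorem gives, for $M=-M$, a centered ellipsoid $E$ with $E\subseteq M\subseteq\sqrt mE$. It implies $\vol M\cdot\vol M^\circ\ge1/c$, where $M^\circ$ is the polar body.

Fix an orthonormal basis of $V$. Assign each $u\in U$ to a facet of $[-1,1]^{m+1}$ containing $u/\norm u_\infty$, and call that point the image of $u$. We treat each facet separately, which multiplies all counts by at most $2(m+1)$. Identify the facet with $[-1,1]^m$. Given $C$, the restriction of $h_C$ to the affine hull of the facet is a convex $1$-Lipschitz function $h$ on $\R^m$. By homogeneity, the error of a linear approximation to $h_C$ at $u$ is at most its error at the image of $u$.

\emph{Step 1: Macbeath-type regions.} Put $G(v)=h(v)+\norm v^2/2$. For $0<\eps\le1$ let
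\[
M_\eps(v)=\{\omega\in\R^m:G(v+\omega)+G(v-\omega)-2G(v)\le\eps\}.
\]
This is a symmetric convex body inside the unit ball. Convexity gives $M_{\eps/2}(v)\subseteq M_\eps(v)\subseteq2M_{\eps/2}(v)$. Any affine function supporting $h$ at $v$ is within $\eps$ of $h$ on $v+M_\eps(v)$, because its errors at $v\pm\omega$ are nonnegative and sum to at most $\eps$. Dropping the subscript, we claim that
\begin{equation}\label{eq:slow}
v'\in v+\tfrac1{16}M(v)\quad\Longrightarrow\quad\tfrac14M(v)\subseteq M(v')\subseteq4M(v).
\end{equation}
Suppose only that $v'\in v+\frac14M(v)$, and subtract from $G$ a supporting affine function at $v$. Then $G\ge0=G(v)$ and $G\le\eps$ on $v+M(v)$, so $G\le\eps/2$ on $v+\frac12M(v)$. This gives $\frac14M(v)\subseteq M(v')$. Under the hypothesis of \eqref{eq:slow} it follows that $v\in v'+\frac14M(v')$, and exchanging $v$ and $v'$ proves the other inclusion.

\emph{Step 2: a volume bound.} We show that
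\begin{equation}\label{eq:vol}
\int_{[-2,2]^m}\frac{dv}{\vol M_\eps(v)}\le c\,\eps^{-m/2}.
\end{equation}
Consider the $\eps$-subdifferential $Z(v)=\{\zeta:G(v')\ge G(v)+\ip\zeta{v'-v}-\eps\ \ \forall v'\}$. Its support function at $\omega$ is $\inf_{t>0}(\varphi(t)+\eps)/t$, where $\varphi(t)=G(v+t\omega)-G(v)$ \citep[Section 23]{rock}. Let $\omega$ be a boundary point of $M(v)$, so that $\varphi(1)+\varphi(-1)=\eps$. For $t\ge1$, convexity gives $\varphi(t)/t\ge\varphi(1)$. For $t\le1$, it gives $(\varphi(t)+\eps)/t\ge-\varphi(-1)+\eps=\varphi(1)$. So the support function is at least $\varphi(1)$ at $\omega$, and likewise at least $\varphi(-1)$ at $-\omega$. Hence $Z(v)-Z(v)\supseteq\eps M(v)^\circ$. The two classical facts now yield
\[
1/\vol M(v)\le c\,\eps^{-m}\vol Z(v).
\]
The closed set $\Sigma=\{(v,\zeta):v\in[-2,2]^m,\ \zeta\in Z(v)\}$ lies in a ball of radius $c$, since $h$ is $1$-Lipschitz. Any two of its points satisfy $\ip{v-v'}{\zeta-\zeta'}\ge-2\eps$. Thus $v+\zeta=v'+\zeta'$ implies $\norm{v-v'}^2\le2\eps$. Fubini's theorem in Minty's coordinates $(v+\zeta,v)$ gives $\vol\Sigma\le c\eps^{m/2}$, which proves \eqref{eq:vol}.

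\emph{Step 3: covers by ellipsoids.} At level $j$ use $M=M_{\eps_j/2}$. Put $\alpha=1/(272\sqrt m)$. Choose a maximal family of points $v_i\in[-1,1]^m$ whose \emph{cores} $v_i+\alpha M(v_i)$ are disjoint. By \eqref{eq:slow}, each core contributes at least $(\alpha/4)^m$ to \eqref{eq:vol}. So the family has at most $c\eps_j^{-q}$ members.

If $v+\frac1{16}M(v)$ meets $v'+\frac1{16}M(v')$, then \eqref{eq:slow} at a common point gives $M(v)\subseteq16M(v')$. For regions of consecutive levels, the same holds in both directions with $32$ in place of $16$. By maximality, every point of $[-1,1]^m$ therefore lies in some $v_i+17\alpha M(v_i)$. John's theorem provides ellipsoids with
\[
v_i+17\alpha M(v_i)\subseteq E_i\subseteq v_i+\tfrac1{16}M(v_i),
\]
and these cover the facet. If an ellipsoid of level $j$ or $j-1$ meets $E_i$, its core lies in $v_i+3M(v_i)$ and has volume at least $(\alpha/32)^m\vol M(v_i)$. Cores of one level are disjoint, so at most $c$ such ellipsoids meet $E_i$.

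\emph{Step 4: the atoms.} Fix a $(\tau/2)$-net $\mathcal G$ of the unit ball of $V$, contained in that ball, with $|\mathcal G|\le(6/\tau)^{p-1}$. For each $E_i$, take a point of $C$ attaining the support value $h(v_i)$ and round it to $x_i\in\mathcal G$. By Step 1, $|\ip{x_i}u-h_C(u)|\le\eps_j/2+\tau/2\le\eps_j$ whenever the image of $u$ lies in $E_i$. Order the ellipsoids of each level. Let $h^{(j)}(u)=\ip{x_i}u$, where $E_i$ is the first ellipsoid of level $j$ that contains the image of $u$.

At level $0$, partition the points $u$ by their first ellipsoid. At level $j\ge1$, partition them by the pair of their first ellipsoids of levels $j$ and $j-1$. By Step 3 there are at most $c\eps_j^{-q}$ nonempty classes. Each class is cut out by a Boolean combination of at most $c$ ellipsoids, namely some $E_i$ and the ellipsoids of the two levels that meet it. On a class of level $0$, $h^{(0)}$ has the form $\ip x\cdot$ with $x\in\mathcal G$. On a class of level $j\ge1$, $h^{(j)}-h^{(j-1)}$ has the form $\ip{x-x'}\cdot$ with $x,x'\in\mathcal G$, and its absolute value is at most $3\eps_j$. These functions telescope to $h^{(J)}$, which is within $\tau$ of $h_C$.

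Let $A_j$ consist of \emph{all} functions of the corresponding form that obey Definition \ref{def:dict}(a), on \emph{all} domains cut out by Boolean combinations of at most $c$ ellipsoids. These sets do not depend on $C$, and they contain the selections just made. Ellipsoids are defined by quadratic inequalities, so their VC dimension is at most $\binom{m+2}2$. By Sauer's lemma there are at most $(2|U|)^c$ domains. Since $\tau\ge T^{-2}/2$, we get $|A_j|\le(2T)^c$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
Undoing the rescaling multiplies the regret by $(B+R)^2$, so assume $B+R=1$. For $p=2$, Lemmas \ref{lem:regret} and \ref{lem:dict}(a) give $R_T\le\log(eT)+128\log(8T+4)+15$. For $p\ge3$, dictionary (b) gives
\[
R_T\le c\Big(T^{q/(2+q)}+T^{1-1/q}+\sqrt T\sum_{j=1}^J\eps_j^{1-q/2}\Big).
\]
If $q<2$, the last term is at most $c\sqrt T\eps_0^{1-q/2}=cT^{q/(2+q)}$. If $q=2$, it is $J\sqrt T\le c\sqrt T\log(eT)$. If $q>2$, it is at most $c\sqrt T\tau^{1-q/2}\le cT^{1-1/q}$. Finally, $1-1/q\le q/(2+q)$ exactly when $q\le2$. Substituting $q=(p-2)/2$ gives the stated rates. Dictionary (c) has $H_j\le c\eps_j^{-q}\log(eT)$, which multiplies the bound by at most $c\log(eT)$.
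\end{proof}

\subsubsection{Proof of Theorem \ref{thm:lower}}
We begin with a normalization. Translating the decision space does not change the regret, so a bounded feasible region can be moved into $\R^n_+$. Multiplying $X$ and $\cY$ by $a>0$, and replacing $f_i(x,\theta)$ by $a^2f_i(x/a,\theta)$, multiplies $B,R,\Gamma$ by $a$ and the regret by $a^2$. Rescaling $\theta$, or multiplying all objectives by a positive constant, changes neither $\Gamma$ nor the regret. These last two operations let us prescribe $D$ and $\lambda$.

For $p=2$ it therefore suffices to give an instance with $B,R,\Gamma\le c$ and regret at least $c^{-1}\log(eT)$. For $p\ge3$ it suffices to give, for each $\Gamma'>0$, an instance with $B,R\le c$, with $D\kappa/\lambda\le\Gamma'$, and with regret at least $c^{-1}\min\{\rho_p(T),\Gamma'\sqrt T\}$. The next lemma is the usual random sign argument.

\begin{lemma}\label{lem:cube}
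Let $1\le N\le T$, $0<\eps\le\frac12\sqrt{N/T}$ and $\Theta=[-\eps,\eps]^N$. Suppose that there are decisions $y_{i,\pm}$, $1\le i\le N$, with
$l(y_{i,\pm},\theta)=a_0+a_i(1\mp\theta_i)^2$ and $a_i\ge1/2$, where $\theta_i$ denotes the $i$th coordinate. If decisions are drawn independently and uniformly from these $2N$ points, every learner has $\E R_T\ge\eps\sqrt{NT}/4$.
\end{lemma}
\begin{proof}
Given the past, the expected loss is minimized by $\theta=0$. So the learner does no better in expectation than this constant choice. Let $n_i$ and $S_i$ be the sum and the difference of the numbers of occurrences of $y_{i,+}$ and $y_{i,-}$, and put $\nu=T/N\ge1$. Then $\E n_i=\E S_i^2=\nu$ and $\E S_i^4\le\nu+3\nu^2\le4\nu^2$. H\"older's inequality gives $\E|S_i|\ge(\E S_i^2)^{3/2}/(\E S_i^4)^{1/2}\ge\sqrt\nu/2$. The comparator with coordinates $\eps\,\mathrm{sign}(S_i)$ beats $0$ by at least $\sum_ia_i(2\eps|S_i|-\eps^2n_i)$. Since $\eps\sqrt\nu\le1/2$, this has expectation at least $N\eps\sqrt\nu/4$.
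\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower} for $p=2$]
We embed the classical Bayesian argument for square loss \citep[see][]{vovk}. Take $\Theta=[0,1]$, $X=[0,2]$, $f_1=(x-\theta)^2/2$ and $f_2=(x-\theta-1)^2/2$. Then $X_E(\theta)=[\theta,\theta+1]$. With $\cY=\{0,2\}$, all assumptions hold for $B=R=2$ and $D=\kappa=\lambda=1$, and $l(y,\theta)=(\theta-y/2)^2$.

Draw $\pi$ uniformly from $[0,1]$, and let the $y_t/2$ be i.i.d.\ Bernoulli$(\pi)$. The expected regret against $\theta=\pi$ is $\sum_t\E(\theta_t-\pi)^2$. The $t$th term is at least the mean posterior variance of $\pi$ after $t-1$ observations, which is $1/(6(t+1))$. So some value of $\pi$ gives $\E R_T\ge c^{-1}\log(eT)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower} for $p\ge3$]
Let $m=p-2$, write $x=(s,v)\in\R^m\times\R$, and take $X=[-1,1]^{m+1}$. Let $K\ge1$ be an integer, $\delta=1/(2K)$ and $N=K^m$. Let $\Theta=[-\eps,\eps]^N$ with $0<\eps\le\gamma\delta^2/16$. The number $\gamma\in(0,1/(2m)]$ will be fixed in Step 2 in terms of $p$ alone. Until then, constants $c$ do not depend on it.

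\emph{Step 1: a concave surface with movable facets.} Let $s_1,\ldots,s_N$ be the points of the lattice $\delta\mathbb Z^m$ in $(0,1/2]^m$. Set $o_\theta(\pm s_i)=\pm\theta_i$, and $o_\theta=0$ at all other lattice points. Fix a smooth even probability density supported in the unit ball, and let $\varrho$ be its rescaling to radius $\delta/8$. Define
\[
\beta_\theta(s)=\min_{a\in\delta\mathbb Z^m}\Big\{\frac\gamma2\norm{s-a}^2+o_\theta(a)\Big\},\qquad
b_\theta=\varrho*\beta_\theta,\qquad
\bar\varphi(s)=-\frac\gamma2\norm s^2,\qquad \varphi_\theta=\bar\varphi+b_\theta .
\]
Put $L_a(s)=\frac\gamma2\norm a^2-\gamma\ip as$ and $\sigma=\frac\gamma2\int\norm s^2\varrho(s)\,ds$. Since $\varrho*\bar\varphi=\bar\varphi-\sigma$,
\[
\varphi_\theta=\sigma+\varrho*\min_a\{L_a+o_\theta(a)\}.
\]
Hence $\varphi_\theta(s)$ is jointly concave in $(\theta,s)$. If $\norm{s-a}\le\delta/4$, the quadratic term of any other lattice point exceeds that of $a$ by at least $\gamma\delta^2/4\ge2\eps$, so the minimum is attained at $a$. Therefore
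\begin{equation}\label{eq:facet}
\varphi_\theta(s)=L_a(s)+\sigma+o_\theta(a)\qquad\text{for }\norm{s-a}\le\delta/8 .
\end{equation}
We have $|\beta_\theta|\le\gamma m\delta^2$ and $|\beta_\theta-\beta_{\theta'}|\le\norm{\theta-\theta'}$. In particular $|b_\theta|<\delta$, and $|\varphi_\theta|<1$ on $[-1,1]^m$. Differentiating the mollifier gives, for $k=0,1,2$,
\begin{equation}\label{eq:deriv}
\norm{\nabla^kb_\theta}\le c\gamma\delta^{2-k},\qquad\norm{\nabla^k(b_\theta-b_{\theta'})}\le c\delta^{-k}\norm{\theta-\theta'} .
\end{equation}

\emph{Step 2: the objectives.} Fix a smooth compactly supported function $\omega$ on $\R^{m+1}$ that equals $1$ near $X$. Fix a smooth $\chi_1:\R\to\R$ with $\chi_1(t)=t$ on $[-1,1]$, $0\le\chi_1'\le1$, and $\chi_1'=0$ outside $[-2,2]$. Let $\chi(t)=\delta\chi_1(t/\delta)$ and
\[
F(x,\theta)=\tfrac12\norm x^2-\omega(x)\big[v\bar\varphi(s)+\chi(v-\bar\varphi(s))\,b_\theta(s)\big].
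\]
On the support of $\omega$, the derivatives of order $k\le2$ of $\chi(v-\bar\varphi(s))$ are bounded by $c\delta^{1-k}$. The product rule and \eqref{eq:deriv} give, on all of $\R^{m+1}$,
\[
\norm{\nabla_xF-x}+\norm{\nabla_x^2F-I}\le c\gamma,\qquad
\norm{\nabla_xF(x,\theta)-\nabla_xF(x,\theta')}\le c\norm{\theta-\theta'} .
\]
In the second bound, $|\chi|\le2\delta$ cancels the factor $\delta^{-1}$ from \eqref{eq:deriv}. Fix $\gamma$ so small that $F$ is $\frac12$-strongly convex.

On $X$ we have $\norm{\nabla_xF}\le c_1$ for a constant $c_1$ depending only on $p$. Choose a simplex in the half-space $\{v\ge0\}$ that contains the half-ball $\{\norm x\le c_1,\ v\ge0\}$. It has $m+2=p$ vertices $\zeta_1,\ldots,\zeta_p$. Define
\[
f_i(x,\theta)=F(x,\theta)+\ip{\zeta_i}x,\qquad 1\le i\le p .
\]
Up to translation, Assumption \ref{as:reg} holds with $\lambda=1/2$, $\kappa\le c$ and $D=\eps\sqrt N$.

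\emph{Step 3: the efficient set.} On $X$ we have $\partial_vF=t-\chi'(t)b_\theta(s)$, where $t=v-\bar\varphi(s)$. If $|t|\le\delta$, this equals $v-\varphi_\theta(s)$. If $|t|>\delta$, both quantities have the sign of $t$. So they always have the same sign.

If $v>\varphi_\theta(s)$, then $v>-1$ and $\partial_vf_i>0$ for every $i$. Lowering $v$ slightly gives a dominating point. If $v\le\varphi_\theta(s)$, then $-\nabla_xF(x,\theta)$ lies in the half-ball, so it is a convex combination $\sum_iw_i\zeta_i$. Then $x$ is the unique minimizer of $\sum_iw_if_i$, and is efficient. Thus
\[
X_E(\theta)=\{(s,v)\in X:v\le\varphi_\theta(s)\},
\]
and joint concavity gives Assumption \ref{as:graph}.

\emph{Step 4: the decisions.} For $a=\pm s_i$, let
\[
\nu_a=(\gamma a,1),\qquad x_a=(a,L_a(a)+\sigma),\qquad y_{i,\pm}=x_a+\nu_a/\norm{\nu_a}^2 .
\]
These $2N$ points form $\cY$. Note that $1\le\norm{\nu_a}^2\le2$ and $\norm{y_{i,\pm}}\le c$. By concavity and \eqref{eq:facet}, $X_E(\theta)$ lies in the half-space $\{x:\ip{\nu_a}{x-x_a}\le o_\theta(a)\}$. The projection of $y_{i,\pm}$ on this half-space is $x_a+o_\theta(a)\nu_a/\norm{\nu_a}^2$. It is within $\eps\le\delta/8$ of $x_a$, so it is efficient by \eqref{eq:facet}. Consequently
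\[
l(y_{i,\pm},\theta)=\frac{(1\mp\theta_i)^2}{1+\gamma^2\norm{s_i}^2},
\]
which has the form required by Lemma \ref{lem:cube}.

\emph{Step 5: the scales.} Take $K=\lfloor T^{1/(m+4)}\rfloor$ if $m\le4$, and $K=\lfloor T^{1/m}\rfloor$ if $m>4$. In both cases $N\le T\le(2K)^{m+4}$, so $K^{-2}\le c\sqrt{N/T}$. Let $\eps=c_2^{-1}\min\{K^{-2},\Gamma'/\sqrt N\}$, with $c_2$ large in terms of $p$. Then $\eps\le\gamma\delta^2/16$, $\eps\le\frac12\sqrt{N/T}$ and $D\kappa/\lambda\le\Gamma'$. Lemma \ref{lem:cube} yields
\[
\E R_T\ge c^{-1}\min\{K^{(m-4)/2}\sqrt T,\ \Gamma'\sqrt T\}.
\]
The first entry is of order $T^{m/(m+4)}$ for $m\le4$ and $T^{1-2/m}$ for $m>4$. In both cases this is $\rho_p(T)$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:alt}}
\begin{proof}
By the normalization above, it suffices to give an instance with $B,R,\Gamma\le c$ and regret at least $\sqrt T/16$. Repeating an objective does not change the efficient set, so we may take $p=2$.

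Let $N=T$, $\eps=1/(4\sqrt T)$ and $\Theta=[-\eps,\eps]^N$, so that $D=1/4$. Let $\mathcal S$ be the convex hull of the standard basis $e_1,\ldots,e_N$, and let $X=\mathcal S\times[-1,1]$. Only the last coordinate needs to be translated to make $X$ nonnegative. For $x=(s,v)$, put
\[
F=\tfrac12\norm s^2+\tfrac12(v-\ip\theta s)^2,\qquad f_1=F+\sum_{j=1}^Nj^2s_j,\qquad f_2=F+\sum_{j=1}^N(N+1-j)^2s_j .
\]
The map $(s,v)\mapsto(s,v-\ip\theta s)$ has singular values at least $3/4$, so $F$ is $\frac12$-strongly convex. For $\norm x\le3$, the gradient $\nabla_xF=(s-(v-\ip\theta s)\theta,\ v-\ip\theta s)$ is Lipschitz in $\theta$ with an absolute constant. Thus $\kappa\le c$.

Every efficient point lies in the convex set $C_\theta=\{(s,\ip\theta s):s\in\mathcal S\}$, since otherwise changing $v$ improves both objectives. Each vertex $x_i=(e_i,\theta_i)$ of $C_\theta$ is efficient. To see this, give $f_2$ the weight $i/(N+1)$ and $f_1$ the remaining weight. On $X$, the weighted sum equals $F+\sum_j(j-i)^2s_j$ up to a constant. At $x_i$ its derivative is $0$ in $v$, is $1$ in $s_i$, and is at least $1$ in every other $s_j$. So $x_i$ is its unique minimizer on $X$.

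Let $\cY$ consist of the points $y_{i,\pm}=(2e_i,\pm1)$. For $j\ne i$,
\[
\ip{y_{i,\pm}-x_i}{x_j-x_i}=-1+(\pm1-\theta_i)(\theta_j-\theta_i)\le-1+2\eps(1+\eps)<0 .
\]
Hence $x_i$ is the unique nearest point to $y_{i,\pm}$ in $C_\theta$, and therefore in $X_E(\theta)$. It is affine in $\theta$, so the left side of \eqref{eq:alt} vanishes. Moreover $l(y_{i,\pm},\theta)=1+(1\mp\theta_i)^2$, and Lemma \ref{lem:cube} gives $\E R_T\ge\eps T/4=\sqrt T/16$.
\end{proof}

\subsection{Omitted examples}\label{app:examples}
\subsubsection{Unknown objectives and constraints with a convex graph}
Let $v_1,\ldots,v_p\in\R^n$ have convex hull $\mathcal S$, and let $a:\Theta\to\R^n$ be affine and bounded. Take $f_i(x,\theta)=\norm{x-a(\theta)-v_i}^2$. Every point of $a(\theta)+\mathcal S$ is the unique unconstrained minimizer of a weighted sum, and any other point is dominated by its projection on this set. If the feasible region contains $a(\theta)+\mathcal S$, then $X_E(\theta)=a(\theta)+\mathcal S$. If instead $X(\theta)=\{x\in a(\theta)+\mathcal S:\mathbf g(x,\theta)\le0\}$ is nonempty, with $\mathbf g$ finite and jointly convex, then $X_E(\theta)=X(\theta)$. Assumption \ref{as:graph} holds in both cases. The second case includes any number of unknown right-hand sides.

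\subsubsection{Why \eqref{eq:old} is quoted for a fixed feasible region}
Take $\Theta=[0,1]$, $X(\theta)=[\theta,\theta+1]$, $f_1=x^2$ and $f_2=(x-2)^2$. The objectives do not depend on $\theta$, so $\kappa$ and $\Gamma$ may be arbitrarily small. The efficient sets are those of our lower bound for $p=2$, so the minimax regret is at least $c^{-1}\log(eT)$, and \eqref{eq:old} fails for small $\kappa$. Theorem \ref{thm:upper} applies to this instance and is tight for it.

\end{document}
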